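\documentclass[english,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\check{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathsf{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MPD}{\textbf{MPD}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Discretization Rates for Martingale Posteriors\\[2pt] of Discretely Observed Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
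\end{center}

\begin{abstract}
We study the martingale posterior algorithm of Yao, Jasra and Jiang for diffusions observed at low frequency. Those authors bound its mean square time-discretization error by $\mathcal{O}(\Delta)$, where $\Delta$ is the time step, under two hypotheses on the algorithm. One of these turns out to be incompatible with the martingale property. We analyze the same algorithm under explicit conditions on the coefficients, which allow non-contractive drifts. For additive noise, possibly parameter dependent, we improve the mean square error to $\mathcal{O}(\Delta^2\log(\Delta)^2)$. For state dependent noise whose covariance has small oscillation we prove the rate $\mathcal{O}(\Delta)$, and we show that for large oscillation the algorithm need not exist. The bounds extend to $L_p$, have the supremum over iterations inside the expectation, and include the limiting posterior sample. Two examples show that neither rate can be improved. In particular, the logarithm is present in the bias of the posterior mean.\\
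\noindent\textbf{Keywords}: Martingale Posteriors, Diffusion Bridges, Time Discretization, Couplings.
\end{abstract}

\section{Introduction}

Consider the diffusion process
\begin{equation}\label{eq:diff}
dX_t=\mu_\theta(X_t)dt+\sigma_\theta(X_t)dW_t
\end{equation}
on $\R^d$, where $\theta\in\Theta=\R^{d_\theta}$ is unknown, $\sigma_\theta(x)$ is a $d\times d$ matrix and $W$ is a Brownian motion. The values $x_0,\dots,x_T$ of the process are recorded at unit times, and one would like to quantify the uncertainty that they leave about $\theta$. The transition density is rarely available, so most procedures involve a time discretization whose effect has to be controlled.

Martingale posteriors \cite{fong} replace posterior sampling by the forward simulation of a martingale. Versions driven by the score function are studied in \cite{cui,fongyiu}. Yao, Jasra and Jiang \cite{yao} adapted this idea to \eqref{eq:diff} by means of the guided bridges of \cite{schauer,meulen}, discretized with step $\Delta_l=2^{-l}$. Their algorithm is called \MPD. Writing $\theta_n^l$ for its iterates and $\theta_n$ for those of its continuous-time version, their main theorem is the bound
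\begin{equation}\label{eq:old}
\sup_{n\geq1}\cE\big[|\theta_n^l-\theta_n|^2\big]\leq C\Delta_l
\end{equation}
for a coupling $\cE$. It is obtained by assuming a one-step error rate and a forgetting property, whose verification is left open. We know of no later improvement of \eqref{eq:old}. Related work on the same discretized bridges is also conditional: bounds on the weights and on their differences between levels are assumptions in \cite{alvarez}, and the multilevel complexity in \cite{saporiti} is a conjecture.

In this article we determine the rate of \MPD{} for a class of models that is described by conditions on $\mu_\theta$ and $\sigma_\theta$. When $\sigma_\theta$ does not depend on the state, we prove
$$
\cE\Big[\sup_{n\geq 1}|\theta_n^l-\theta_n|^2\Big]\leq C\Delta_l^2\log(\Delta_l)^2 .
$$
When it does, we prove the same bound with $C\Delta_l$ on the right. Both have $L_p$ versions and both are attained.

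There are three difficulties. First, the guided drift is singular at the end point, a numerical issue already addressed in \cite{meulen} by a change of time. Second, \MPD{} samples from weighted Wiener measures that depend on the current parameter, so estimates for a common driving noise do not themselves give a coupling. Third, a martingale does not forget its starting point, so errors in the parameter are never damped.

Several of our tools are borrowed. Couplings other than the synchronous one are used to improve Euler rates in \cite{alfonsi,davie}. We construct couplings by solving a divergence equation, as in \cite{moser,ledoux,peyre}, with a Gaussian estimate that goes back to Maurey and Pisier \cite{pisier}. Weighting a contraction by a Lyapunov function follows \cite{hms}. Wasserstein contraction without global dissipativity is studied in, for example, \cite{liu,monmarche,langevin}. We cannot apply those results, because we must treat the weighted kernels of \MPD{} and keep all intermediate scores close while the end points contract.

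The remainder of the article is arranged as follows. Section \ref{sec:review} recalls the algorithm. Section \ref{sec:cond} gives our assumptions and explains why new ones are needed. The results are stated in Section \ref{sec:theory}, and the examples that attain the rates are in Section \ref{sec:ex}. Section \ref{sec:sum} lists some open questions. The theorems are proved in Appendix \ref{app}.

\section{Review}\label{sec:review}

\subsection{Guided Bridges}

We write $|\cdot|$ for the Euclidean or operator norm and $\Sigma_\theta=\sigma_\theta\sigma_\theta^\top$. Decompose the drift as $\mu_\theta(x)=A_\theta x+b_\theta(x)$. For a bridge from $x$ to $y$ on $[0,1]$ we use the linear auxiliary process of \cite{schauer},
$$
d\tilde X_t=\{A_\theta\tilde X_t+\beta_\theta(t)\}dt+\sigma_\theta(y)dW_t ,
$$
where $\beta_\theta$ is chosen by the user and may be zero. Let $\tilde f_\theta(y|x)$ be its unit-time transition density. Put $\tau=1-t$, let $v$ solve $v'=A_\theta v+\beta_\theta$ with $v(1)=y$, and set
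$$
H(t)=\Big(\int_0^\tau e^{-uA_\theta}\Sigma_\theta(y)e^{-uA_\theta^\top}du\Big)^{-1}.
$$
The guided process is
\begin{equation}\label{eq:guided}
dX_t^\circ=\big\{\mu_\theta(X_t^\circ)-\Sigma_\theta(X_t^\circ)H(t)(X_t^\circ-v(t))\big\}dt+\sigma_\theta(X_t^\circ)dW_t,\qquad X_0^\circ=x .
\end{equation}
With $E(t,D)=\Sigma_\theta(v(t)+D)-\Sigma_\theta(y)$, define
\begin{equation}\label{eq:L}
L(t,D)=-\{b_\theta(v(t)+D)-\beta_\theta(t)\}^\top H(t)D-\tfrac12\textrm{Tr}\big\{E(t,D)\,[H(t)-H(t)DD^\top H(t)]\big\}.
\end{equation}
The weight of the bridge is
$$
R(\theta,x,y,W)=\tilde f_\theta(y|x)\exp\Big\{\int_0^1L(t,X_t^\circ-v(t))dt\Big\}.
$$

\subsection{Time Discretization}

For $l\geq1$ write $h=\Delta_l$, $N=1/h$, $t_j=jh$ and $\tau_j=1-t_j$. Let $X^\circ_0,\dots,X^\circ_{N-1}$ be the Euler-Maruyama scheme for \eqref{eq:guided} at times $t_0,\dots,t_{N-1}$. It is driven by $\xi_j=W_{t_{j+1}}-W_{t_j}$, $0\leq j\leq N-2$. Set
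$$
D_j=X_j^\circ-v(t_j),\qquad \Lambda^l=\sum_{j=0}^{N-1}hL(t_j,D_j),\qquad R^l(\theta,x,y,W)=\tilde f_\theta(y|x)e^{\Lambda^l},\qquad \ell^l=\log R^l .
$$
Derivatives of $\ell^l$ in $(\theta,x,y)$ are taken with $W$ held fixed.

\subsection{The \MPD{} Method}

Fix the data, an initial value $\theta_0^l=\theta_0$ and positive step-sizes with $\sum_k\gamma_k^2<\infty$. Let $\mathbb{W}$ be Wiener measure and $X_0=x_0$. Iteration $k\geq1$ of the method of \cite{yao} is the following, with $\theta=\theta_{k-1}^l$.
\begin{enumerate}
\item In the first phase, $k\leq T$, set $X_k=x_k$ and draw $\mathbf{W}_k$ from the law proportional to $R^l(\theta,X_{k-1},x_k,w)\mathbb{W}(dw)$. In the second phase, $k>T$, draw $(X_k,\mathbf{W}_k)$ from the law proportional to
\begin{equation}\label{eq:joint}
R^l(\theta,X_{k-1},y,w)\,dy\,\mathbb{W}(dw).
\end{equation}
\item Independently draw $(U_k,\mathbf{V}_k)$ from the law proportional to \eqref{eq:joint}.
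\item Set $\theta_k^l=\theta+\gamma_k\mathsf{S}_k^l$, where $\mathsf{S}_k^l=\nabla_\theta\ell^l(\theta,X_{k-1},X_k,\mathbf{W}_k)-\nabla_\theta\ell^l(\theta,X_{k-1},U_k,\mathbf{V}_k)$.
\end{enumerate}
For $k>T$ the two terms of $\mathsf{S}_k^l$ have the same conditional law. Subject to integrability, $(\theta_k^l)_{k\geq T}$ is therefore a martingale, and the law of its limit $\theta_\infty^l$ is the martingale posterior.

\emph{Perfect} \MPD{} uses $R$ in place of $R^l$, and its iterates are written $\theta_k$. We understand $\nabla_\theta\log R$ as a derivative in $L_2(\mathbb{W})$. This exists by Lemma \ref{lem:perfect}, and it agrees with the pathwise derivative whenever the latter exists.

\section{Conditions on the Model}\label{sec:cond}

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{(H1)}] The functions $A_\theta$, $\beta_\theta(t)$, $b_\theta(0)$, $\nabla_xb_\theta(x)$ and $\sigma_\theta(x)$ are smooth in $(\theta,t,x)\in\Theta\times[0,1]\times\R^d$. They and each of their derivatives are bounded. For some $\lambda>0$ and all $(\theta,x)$, $\Sigma_\theta(x)\geq\lambda I$ and $x^\top A_\theta x\leq-\lambda|x|^2$.
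\item[\textbf{(H2)}] There are $c_0<\infty$ and $\eta\in[0,1]$ such that for all $(\theta,x,x')$
$$
|b_\theta(x)|\leq c_0+\eta|x|,\qquad|\Sigma_\theta(x)-\Sigma_\theta(x')|\leq\eta .
$$
\end{itemize}
We call $d$, $d_\theta$, $c_0$ and the constants in (H1) \emph{structural}. The number $\eta$ measures the mismatch between the model and the auxiliary process, and it is the only quantity that we require to be small.

If the noise is additive and $b_\theta$ is bounded then $\eta=0$, however large $b_\theta$ and its derivatives are. Thus drifts with several wells are allowed at any noise level. So is the Ornstein-Uhlenbeck process with unknown rate, mean and volatility, when these are smoothly parameterized over compact ranges. No identifiability or Fisher information condition is imposed.

\subsection{Problems with the Earlier Conditions}

Hypothesis (A2) of \cite{yao} concerns perfect \MPD{} restarted from $(\theta,x)$ at time $j+1$, whose iterates are denoted $\theta_n(j+1,\theta,x)$. It requires a summable sequence $(\alpha_n)$ such that, for all $1\leq j<n$ and all starting points,
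\begin{equation}\label{eq:A2}
\big|\cE[\theta_n(j+1,\theta,x)-\theta_n(j+1,\theta',x')]\big|\leq C\alpha_{n-j}\{|x-x'|+|\theta-\theta'|\}.
\end{equation}

\begin{prop}
If the second phase is a martingale from every starting point, then \eqref{eq:A2} fails.
\end{prop}
\begin{proof}
Take $j\geq T$, $x=x'$ and $\theta\neq\theta'$. Under any coupling the left side is $|\theta-\theta'|$. Hence $C\alpha_k\geq1$ for every $k\geq 1$, and $(\alpha_k)$ is not summable.
\end{proof}

So even \eqref{eq:old} cannot be established for a given model by checking the hypotheses of \cite{yao}. Moreover, smoothness and uniform ellipticity do not guarantee that \MPD{} exists.

\begin{prop}\label{prop:infinite}
Let $d=1$, $A_\theta=-1$ and $b_\theta=\beta_\theta=0$. Let $\Sigma\geq1$ be smooth, equal to $1$ on $(-\infty,0]$ and equal to $6$ on $[1,\infty)$. Then $\int R^l(\theta,x,y,w)\mathbb{W}(dw)=\infty$ for all $l\geq1$, $x\in\R$ and $y\leq0$.
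\end{prop}
\begin{proof}
Here $hH(t_{N-1})=2h/(e^{2h}-1)\in(1/2,1)$. When $X^\circ_{N-1}\geq1$, the last term of $\Lambda^l$ is therefore at least $5D_{N-1}^2/(8h)-5/2$. Given the earlier states, which determine the other terms, $D_{N-1}$ is Gaussian with variance at least $h$. Since $5/8>1/2$, the conditional expectation of $e^{\Lambda^l}$ is infinite.
\end{proof}

Some restriction such as the second part of (H2) is thus needed. A related effect in continuous time, infinite variance of Gaussian-guided weights, is reported in \cite{coupled}.

\section{Theoretical Results}\label{sec:theory}

Set
$$
\eps_l=\begin{cases}\Delta_l\log(1/\Delta_l)&\text{if $\sigma_\theta(x)$ does not depend on $x$,}\\ \Delta_l^{1/2}&\text{otherwise.}\end{cases}
$$

\begin{theorem}\label{theo:main}
Let $p\geq2$. There is an $\eta_0>0$, depending only on $p$ and the structural constants, such that the following holds under (H1-2) with $\eta\leq\eta_0$. \MPD{} at every level $l\geq 1$ and perfect \MPD{} are well defined, and their iterates converge almost surely and in $L_p$. They can be realized on one probability space so that, for some $C<\infty$ and every $l\geq1$,
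\begin{equation}\label{eq:main}
\cE\Big[\sup_{1\leq n\leq\infty}|\theta_n^l-\theta_n|^p\Big]^{1/p}\leq C\eps_l .
\end{equation}
In addition, for every $l\geq1$ and $n\geq T$,
\begin{equation}\label{eq:trunc}
\cE\big[|\theta_n^l-\theta_\infty|^p\big]^{1/p}\leq C\Big\{\eps_l+\Big(\sum_{k>n}\gamma_k^2\Big)^{1/2}\Big\}.
\end{equation}
The constant $C$ depends on $p$, the structural constants, the data and the step-sizes.
\end{theorem}

\begin{theorem}\label{theo:lower}
Both rates are attained by models that satisfy (H1-2) with $\eta=0$. There is a $c>0$ such that, for all large $l$:
\begin{itemize}
\item[(i)] in Example 1 below, which has additive noise, $|\E[\theta_\infty^l]-\E[\theta_\infty]|\geq c\Delta_l\log(1/\Delta_l)$;
\item[(ii)] in Example 2 below, which has state dependent noise, every coupling satisfies $\cE[|\theta_1^l-\theta_1|]\geq c\Delta_l^{1/2}$.
\end{itemize}
\end{theorem}

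The proofs are in Appendices \ref{app:main} and \ref{app:lower}. Taking $n=\infty$ in \eqref{eq:main} bounds the Wasserstein-$p$ distance between the discretized and the exact martingale posterior by $C\eps_l$. When $\eta=0$ this holds for every $p$.

To see the computational consequence, suppose that $\gamma_k=\mathcal{O}(1/k)$ and that one wants a sample within Wasserstein-2 distance $\epsilon$ of the exact posterior. By \eqref{eq:trunc} it suffices to run $\mathcal{O}(\epsilon^{-2})$ iterations. With the rate in \eqref{eq:old}, the sampled bridges then contain $\mathcal{O}(\epsilon^{-4})$ Euler steps in total. For additive noise, Theorem \ref{theo:main} reduces this to $\mathcal{O}(\epsilon^{-3}\log(1/\epsilon))$ with no change to the algorithm.

\section{Examples}\label{sec:ex}

In both examples $T=1$, $x_0=x_1=0$, $\theta_0=0$, $A_\theta=-I$ and $\Sigma_\theta=I$. Consequently $H(t)=(\coth\tau-1)I$.

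\subsection{Example 1}

Let $d=d_\theta=1$, $\beta_\theta=0$ and
$$
dX_t=\{-X_t+\sin(\theta)\sin(X_t)\}dt+dW_t .
$$
We shall prove that
\begin{equation}\label{eq:bias}
\E[\theta_\infty^l]-\E[\theta_\infty]=-\frac{\gamma_1}{2}\Big(1-e^{-(1-e^{-2})/4}\Big)\Delta_l\log(1/\Delta_l)+\mathcal{O}(\Delta_l).
\end{equation}
The logarithm arises as follows. Near the end point, the Euler scheme overstates the variance of the bridge by about $\Delta_l/2$. This error enters $\Lambda^l$ with weight about $1/\tau$, whose sum over the grid is logarithmic.

\subsection{Example 2}

Let $d=d_\theta=2$, with coordinates indicated by bracketed superscripts. Let $g$ be smooth and compactly supported, with $g(u)=e^{u^2}$ for $|u|\leq1$. Put $\vartheta=g(x^{(2)})\sin\theta^{(2)}$ and
$$
b_\theta(x)=\begin{pmatrix}0\\ \sin\theta^{(1)}+\vartheta\end{pmatrix},\qquad
\beta_\theta(t)=\begin{pmatrix}(1+e^{2\tau})/2\\ \sin\theta^{(1)}\end{pmatrix},\qquad
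\sigma_\theta(x)=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix}.
$$
With positive probability, the first perfect update lies on a fixed curve in $\R^2$. The discretized update fluctuates about this curve on the scale $\Delta_l^{1/2}$, and no coupling can remove the discrepancy. The example shows that the rate is optimal over our class. It does not say that every model with state dependent noise converges this slowly.

\section{Summary and Future Work}\label{sec:sum}

We have found the worst-case discretization rate of \MPD{} under (H1-2) with $\eta$ small, for additive and for state dependent noise. These conditions can be checked from the coefficients, but they are stronger than the standing regularity conditions of \cite{yao}. It would be useful to treat coefficients that are unbounded in $\theta$, and drifts that are far from linear at infinity, such as the Lotka-Volterra model of that paper.

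A second question is whether the time change of \cite{meulen} removes the logarithm. Finally, our coupling is a device for the proof. A version that can be simulated cheaply would be the natural starting point for the multilevel method suggested in \cite{yao}.

\appendix
\section{Theoretical Exposition}\label{app}

We compare levels $l$ and $l+1$, so that all calculus is finite dimensional, and then sum over levels. Appendices \ref{app:bridge} and \ref{app:levels} treat one bridge under Wiener measure. Appendices \ref{app:rep}--\ref{app:block} convert those estimates into couplings.

\subsection{Notations and Conventions}

We assume (H1-2), often omit the subscript $\theta$, and write $\pi=(\theta,x,y)$ and $K=1+|x|+|y|$. The $L_q$-norm is $\|\cdot\|_q$. Constants $c,C>0$ may change from line to line. They never depend on $l$, $\pi$, $\eta$ or a grid index.

For a family of random variables $Z$ and deterministic numbers $u$, we write $Z=\OO(u)$ if for every $q<\infty$ and $\delta>0$ there are $C$ and $\eta_0>0$ such that
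$$
\|Z\|_q\leq Cue^{\delta K^2}\qquad\text{whenever }\eta\leq\eta_0 .
$$
By the Minkowski and H\"older inequalities such bounds can be added and multiplied. By Burkholder's inequality, martingale differences of sizes $\OO(u_j)$ have maximal partial sum $\OO((\sum_j u_j^2)^{1/2})$. The proof of Theorem \ref{theo:main} uses finitely many pairs $(q,\delta)$, so one $\eta_0$ suffices for it.

A smooth function $F(t,D,\pi)$, defined for $0\leq t<1$, has \emph{order} $\alpha$ if each of its derivatives satisfies a bound
$$
|\partial_t^i\partial_D^\nu\partial_\pi^{\nu'}F|\leq C\tau^{\alpha-i-|\nu|/2}(K+\tau^{-1/2}|D|)^C .
$$
Orders add under multiplication, and $F(t,D,\pi)=\OO(\tau^\alpha)$ when $D=\OO(\tau^{1/2})$. Call $F$ \emph{regular} if it is smooth up to $t=1$ and each derivative is bounded by a polynomial in $K+|D|$. A regular function has order $0$. It has order $1/2$ if it vanishes at $(t,D)=(1,0)$ for all $\pi$, as $E$ does.

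By (H1), $P=\tau H$ is smooth up to $t=1$, is bounded together with its derivatives, and equals $\Sigma(y)^{-1}$ at $t=1$. The Euler scheme can therefore be written
\begin{equation}\label{eq:D}
D_{j+1}=\frac{\tau_{j+1}}{\tau_j}D_j+ha(t_j,D_j)+\varsigma(t_j,D_j)\xi_j+hc_j,\qquad0\leq j\leq N-2,
\end{equation}
where $\varsigma(t,D)=\sigma(v(t)+D)$, $c_j=v'(t_j)-\{v(t_{j+1})-v(t_j)\}/h$ and
$$
a(t,D)=\Big(A+\frac{I-\Sigma(y)P}{\tau}\Big)D+b(v+D)-\beta-\frac{EPD}{\tau}.
$$
Here $c_j$ and its $\pi$-derivatives are at most $ChK$. The function $\varsigma$ is regular, $a$ has order $0$ and $L$ has order $-1/2$. We also have
\begin{equation}\label{eq:crude}
|E|\leq\min\{\eta,C(|D|+\tau K)\},\qquad|a|\leq C\Big(K+|D|+\frac{\eta|D|}{\tau}\Big),\qquad|\nabla_Da|\leq C\Big(K+\frac{|D|}{\tau}\Big).
\end{equation}
Note that $\tau_{j+1}\geq\tau_j/2$ in \eqref{eq:D}.

Finally, $\varphi_\theta(x,\cdot)$ denotes the Gaussian density obtained from $\tilde f_\theta(\cdot|x)$ on replacing $\Sigma_\theta(y)$ by $\Sigma_\theta(0)$. Its mean has the form $e^{A_\theta}x+\bar\beta_\theta$, where $|e^{A_\theta}|\leq e^{-\lambda}$. Its covariance $Q_\theta$ satisfies $cI\leq Q_\theta\leq CI$.

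\subsection{Estimates for One Bridge}\label{app:bridge}

\begin{lem}\label{lem:size}
We have $D_j=\OO(\tau_j^{1/2})$, $\exp\{\sum_jh|D_j|/\tau_j\}=\OO(1)$ and $(R^l/\varphi)^{\pm1}=\OO(1)$.
\end{lem}
\begin{proof}
Let $M_j=\sum_{i<j}\varsigma(t_i,D_i)\xi_i/\tau_{i+1}$ and $F_j=CK\tau_j^{-1/8}+|M_j|$. Divide \eqref{eq:D} by $\tau_{j+1}$ and sum. Using \eqref{eq:crude} and $\sum_{i<j}h/\tau_i\leq\log(1/\tau_j)$, we obtain for small $\eta$
$$
\frac{|D_j|}{\tau_j}\leq F_j+\sum_{i<j}h\Big(C+\frac1{4\tau_i}\Big)\frac{|D_i|}{\tau_i}.
$$
Gronwall's lemma gives
\begin{equation}\label{eq:gron}
\frac{|D_j|}{\tau_j}\leq F_j+C\sum_{i<j}\frac h{\tau_i}\Big(\frac{\tau_i}{\tau_j}\Big)^{1/4}F_i .
\end{equation}

For $0\leq k\leq l$ let $I_k=\{j:2^{-k-1}<\tau_j\leq2^{-k}\}$, so that $\sum_{j\in I_k}h/\tau_j\leq1$. Let $\zeta_k$ be $2^{-k/2}$ times the largest norm of a partial sum of the increments of $M$ with index in $I_k$. These increments are conditionally Gaussian with total variance at most $C2^k$. The exponential maximal inequality gives
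\begin{equation}\label{eq:subg}
\E[e^{c\zeta_k^2}|\zeta_0,\dots,\zeta_{k-1}]\leq2 .
\end{equation}
With $\zeta_{-1}=K$, \eqref{eq:gron} implies
$$
\max_{j\in I_k}\frac{|D_j|}{\sqrt{\tau_j}}\leq u_k:=C\sum_{i=-1}^k2^{-(k-i)/4}\zeta_i .
$$
This proves the first claim. Next, $\sum_jh|D_j|/\tau_j\leq\Xi:=\sum_k2^{-k/2}u_k$, and $cK\leq\Xi\leq C\sum_{k\geq-1}2^{-k/2}\zeta_k$. By convexity and \eqref{eq:subg}, $\E[e^{\delta\Xi^2}]\leq2e^{C\delta K^2}$ for all small $\delta$. This proves the second claim.

On $I_k$ we have $|E|\leq\min\{\eta,C2^{-k/2}u_k\}$, because $u_k\geq c2^{-k/4}K$. Hence \eqref{eq:L} and (H2) give
$$
|\Lambda^l|\leq C\Xi+C\eta\Xi^2+C\sum_ku_k^2\min\{\eta,2^{-k/2}u_k\}.
$$
Define $u_k'$ like $u_k$, but from $\zeta'_{-1}=K$ and $\zeta_i'=\zeta_i\mathbf{1}\{\zeta_i>2^{i/8}\}$. Then $u_k\leq u_k'+C_12^{k/8}$. The terms of the last sum with $u_k\leq2C_12^{k/8}$ add up to at most $C$. For the others $u_k\leq2u_k'$, and Young's convolution inequality gives $\sum_k(u_k')^2\leq C\sum_{k\geq-1}(\zeta_k')^2$. Thus
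$$
|\Lambda^l|\leq C(1+\Xi)+C\eta\Big(\Xi^2+\sum_{k\geq0}(\zeta_k')^2\Big).
$$
By \eqref{eq:subg}, $\E[\exp\{\frac c2\sum_{k\geq0}(\zeta_k')^2\}]\leq\prod_{k\geq0}(1+2\exp\{-\frac c22^{k/4}\})<\infty$. Hence $e^{|\Lambda^l|}=\OO(1)$. The covariances in $\tilde f$ and $\varphi$ differ by at most $C\eta$, so $|\log(\tilde f/\varphi)|\leq C\eta K^2$, and the third claim follows.
\end{proof}

\begin{lem}\label{lem:linear}
Let $(\mathscr{G}_j)$ be a filtration such that $\xi_j$ is independent of $\mathscr{G}_j$ and is $\mathscr{G}_{j+1}$-measurable. Suppose that
$$
Y_{j+1}=\frac{\tau_{j+1}}{\tau_j}Y_j+hB_jY_j+G_j[Y_j]\xi_j+g_j,
$$
where $Y_j$, $g_{j-1}$ and the linear maps $B_j,G_j$ are $\mathscr{G}_j$-measurable, $|G_j|\leq C$ and $\exp\{\sum_jh|B_j|\}=\OO(1)$. Put $\Phi_j=Y_0+\sum_{i<j}g_i/\tau_{i+1}$. If $\max_{i\leq j}|\Phi_i|=\OO(u_j)$, then $Y_j=\OO(\tau_ju_j)$.
\end{lem}
\begin{proof}
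The process $Z_j=Y_j/\tau_j-\Phi_j$ starts at zero and has increments
$$
\frac{\tau_j}{\tau_{j+1}}\big\{hB_j(Z_j+\Phi_j)+G_j[Z_j+\Phi_j]\xi_j\big\}.
$$
For $q\geq2$ we have the elementary inequality
\begin{equation}\label{eq:power}
|z+z'|^q\leq|z|^q+q|z|^{q-2}z^\top z'+C(|z|^{q-2}|z'|^2+|z'|^q).
\end{equation}
With $\alpha_j=Ch(1+|B_j|)$ and $C$ large, it yields
$$
\E[|Z_{j+1}|^q|\mathscr{G}_j]\leq e^{\alpha_j}|Z_j|^q+(e^{\alpha_j}-1)|\Phi_j|^q .
$$
Multiply by $\exp\{-\sum_{i\leq j}\alpha_i\}$ and telescope. This gives
$$
\E\big[e^{-\sum_{i<j}\alpha_i}|Z_j|^q\big]\leq\E\big[\max_{i\leq j}|\Phi_i|^q\big].
$$
As $q$ is arbitrary, the Cauchy-Schwarz inequality completes the proof.
\end{proof}

In all our applications $B_j$ and $G_j$ are $\nabla_Da$ and $\nabla_D\varsigma$, evaluated along a scheme or averaged over the segment between two schemes. The conditions on them hold by \eqref{eq:crude} and Lemma \ref{lem:size}.

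\begin{lem}\label{lem:deriv}
The function $\ell^l$ and its $\pi$-derivatives of orders one and two are $\OO(1)$. The gradient of $\nabla_\theta\ell^l$ with respect to the standardized noise $(h^{-1/2}\xi_i)_{i\leq N-2}$ has norm $\OO(1)$.
\end{lem}
\begin{proof}
The derivatives of $\log\tilde f$ grow polynomially in $K$, so we consider $\Lambda^l$. A first $\pi$-derivative of $D_j$ satisfies the recursion of Lemma \ref{lem:linear} with $Y_0=\OO(1)$ and $g_j=h\OO(1)+\OO(1)\xi_j$, the coefficients being adapted. It is therefore $\OO(\tau_j^{1/2})$. Since $a$ has order $0$ and $\varsigma$ is regular, a second $\pi$-derivative then has forcing of the same form, and is also $\OO(\tau_j^{1/2})$. So $L(t_j,D_j)$ and its first two total $\pi$-derivatives are $\OO(\tau_j^{-1/2})$. Summing over $j$ proves the first assertion.

Let $\partial$ be a derivative in a coordinate of $\theta$, and $\partial_i$ a derivative in a coordinate of $\xi_i$. The only forcing of $\partial_iD_j$ is $g_i=\OO(1)$, so $\partial_iD_j=\OO(\tau_j/\tau_i)$ for $j>i$. The forcing of $\partial_i\partial D_j$ is $g_i=\OO(1)$ and, for $j>i$,
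$$
g_j=h\OO(\tau_j^{1/2}/\tau_i)+\OO(\tau_j/\tau_i)\xi_j .
$$
Hence $\partial_i\partial D_j=\OO(\tau_j/\tau_i)$ as well. The chain rule gives $\partial_i\partial\Lambda^l=\sum_{j>i}h\OO(\tau_j^{-1}\tau_j/\tau_i)=\OO(1)$. Therefore $(\sum_ih|\partial_i\partial\Lambda^l|^2)^{1/2}=\OO(1)$.
\end{proof}

\subsection{Two Consecutive Levels}\label{app:levels}

\begin{lem}\label{lem:levels}
The Brownian increments at level $l$ can be realized as a linear function, not depending on $\pi$, of those at level $l+1$, in such a way that
$$
\ell^{l+1}-\ell^l=\OO(\eps_l),\qquad\nabla_\theta\ell^{l+1}-\nabla_\theta\ell^l=\OO(\eps_l).
$$
\end{lem}
\begin{proof}
Fix a coordinate derivative $\partial$ in $\theta$ and put $\bD_j=(D_j,\partial D_j)=\OO(\tau_j^{1/2})$. This pair satisfies a recursion of the form \eqref{eq:D}, with coefficients at $\bD=(D,Y)$ given by
$$
\mathbf{a}=(a,\partial a+\nabla_Da\,Y),\qquad\boldsymbol{\varsigma}=(\varsigma,\partial\varsigma+\nabla_D\varsigma[Y]).
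$$
Also $(\Lambda^l,\partial\Lambda^l)=\sum_jh\mathbf{L}(t_j,\bD_j)$, where $\mathbf{L}=(L,\partial L+\nabla_DL\,Y)$. As functions of $(t,\bD)$, $\mathbf{a}$ has order $0$, $\boldsymbol{\varsigma}$ is regular and $\mathbf{L}$ has order $-1/2$.

Let $\bar\bD_j$, $j\in\{0,\frac12,\dots,N-\frac12\}$, be the corresponding process at level $l+1$, with increments $\bar\xi_j$. Set $\chi=0$ for additive noise and $\chi=1$ otherwise. In Steps 1 and 2 both levels are driven by the same $W$.

\emph{Step 1: the paths.} If $F$ has order $\alpha$, Taylor's formula gives, for integer $j\leq N-1$,
\begin{equation}\label{eq:half}
F(t_{j+1/2},\bar\bD_{j+1/2})-F(t_j,\bar\bD_j)=\OO(\tau_j^{\alpha-1/2})\bar\xi_j+\OO(h\tau_j^{\alpha-1}),
\end{equation}
where the coefficient of $\bar\xi_j$ is adapted. Apply this to the full drift $-\bD/\tau+\mathbf{a}$, which has order $-1/2$. Over the same half step, $\boldsymbol{\varsigma}$ changes by $\OO(\chi h^{1/2})$.

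At integer indices, $\bar\bD$ therefore satisfies the level $l$ recursion with an extra forcing. This consists of a martingale difference of size $\OO(h^{3/2}\tau_j^{-1}+\chi h)$ and a remainder $\OO(h^2\tau_j^{-3/2})$. Its contribution to $\max_{i\leq j}|\Phi_i|$ in Lemma \ref{lem:linear} is $\OO(e_j/\tau_j)$, where
$$
e_j=h\tau_j^{-1/2}+\chi h^{1/2}\tau_j^{1/2}.
$$
It follows that $\bar D_j-D_j=\OO(e_j)$. The difference of the second components has the further forcing $h\OO(\tau_j^{-1/2}e_j)+\OO(e_j)\xi_j$. As $e_j/\tau_j$ increases with $j$, this also contributes $\OO(e_j/\tau_j)$. Hence
\begin{equation}\label{eq:patherr}
\bar\bD_j-\bD_j=\OO(e_j).
\end{equation}

\emph{Step 2: the Riemann sums.} Let $F$ have order $\alpha$. By \eqref{eq:half} and \eqref{eq:patherr}, its Riemann sums along the two schemes differ by
\begin{equation}\label{eq:riemann}
\OO\Big(\sum_jh\tau_j^{\alpha-1/2}e_j+\Big(\sum_jh^3\tau_j^{2\alpha-1}\Big)^{1/2}+\sum_jh^2\tau_j^{\alpha-1}\Big).
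\end{equation}
For $\alpha=-1/2$ this is $\OO(h^{1/2})$, which proves the lemma when $\chi=1$. For $\alpha=\chi=0$ it is $\OO(h\log(1/h))$.

From now on let $\chi=0$. Then $E=0$ and $\boldsymbol{\varsigma}$ depends only on $\theta$. Freezing $(b-\beta)^\top P$ at $(t,D)=(1,0)$ shows that $\mathbf{L}=\mathbf{k}\bD/\tau+\mathbf{L}_0$. Here $\mathbf{k}$ is a regular matrix depending only on $\pi$, and $\mathbf{L}_0$ has order $0$. Summing the recursion for $\bD$, and using $\tau_{N-1}=h$, gives
$$
\sum_{j\leq N-1}\frac{h\bD_j}{\tau_j}=\bD_0+\sum_{j\leq N-2}h\mathbf{a}(t_j,\bD_j)+\boldsymbol{\varsigma}W_{1-h}+\OO(h).
$$
With $\mathbf{F}=\mathbf{L}_0+\mathbf{k}\mathbf{a}$, which has order $0$, we obtain
\begin{equation}\label{eq:split}
(\Lambda^l,\partial\Lambda^l)=\mathbf{k}\bD_0+\mathbf{k}\boldsymbol{\varsigma}W_{1-h}+\sum_{j\leq N-1}h\mathbf{F}(t_j,\bD_j)+\OO(h).
\end{equation}
The two levels thus differ by $\mathbf{k}\boldsymbol{\varsigma}(W_{1-h/2}-W_{1-h})+\OO(h\log(1/h))$. The first term is of size $h^{1/2}$, and we remove it by changing the coarse noise.

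\emph{Step 3: a different coupling.} We construct $(\hat W_{t_j})_{j\leq N-1}$, with Brownian law, such that
\begin{equation}\label{eq:What}
\hat W_{t_j}-W_{t_j}=\OO(h\tau_j^{-1/2}),\qquad\hat W_{1-h}-W_{1-h/2}=\OO(h).
\end{equation}
Let $Z_u=W_{1-h/2}-W_{1-h/2-u}$ and $u_i=(i+\frac12)h$. Define
$$
n_i=\frac{Z_{u_i}}{u_i}-\frac{Z_{u_{i+1}}}{u_{i+1}}\quad(1\leq i\leq N-2),\qquad n_{N-1}=\frac{Z_{u_{N-1}}}{u_{N-1}}.
$$
By time inversion these are independent, with covariances $hI/(u_iu_{i+1})$ and $I/u_{N-1}$. Choose positive $\lambda_i$ with $\lambda_i^2=u_iu_{i+1}/(i(i+1)h^2)$ for $i\leq N-2$ and $\lambda_{N-1}^2=u_{N-1}/(1-h)$. Put
$$
\hat Z_0=0,\qquad\hat Z_i=ih\sum_{k=i}^{N-1}\lambda_kn_k\quad(1\leq i\leq N-1).
$$
The covariance of $\hat Z_i$ and $\hat Z_k$ is $\min(i,k)hI$. Since $|\lambda_k-1|\leq C/k$, the coefficients in
$$
\hat Z_i-Z_{u_i}=\sum_{k\geq i}(ih\lambda_k-u_i)n_k
$$
are at most $Ch$ in absolute value. Thus $\hat Z_i-Z_{u_i}=\OO(hu_i^{-1/2})$, and this is also true for $i=0$. Now $W_{t_j}=Z_{u_{N-1}}-Z_{u_{N-1-j}}$ and $u_{N-1-j}\geq\tau_j/2$. So $\hat W_{t_j}=\hat Z_{N-1}-\hat Z_{N-1-j}$ satisfies \eqref{eq:What}.

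Let $\hat\bD$ be the level $l$ scheme driven by $\hat W$. The difference $\hat D-D$ satisfies the recursion of Lemma \ref{lem:linear} with $|B_j|\leq C$ and $G_j=0$. Its forcing is $\sigma$ times the increments of $\hat W-W$. Summation by parts and \eqref{eq:What} give $\Phi_j=\OO(h\tau_j^{-3/2})$. The forcing is not adapted, but since $G_j=0$ Gronwall's lemma applies pathwise:
$$
\frac{|\hat D_j-D_j|}{\tau_j}\leq|\Phi_j|+C\sum_{i<j}h|\Phi_i|=\OO(h\tau_j^{-3/2}).
$$
The same argument applies to the second component, whose additional forcing is $h\OO(e_j)$. Hence $\hat\bD_j-\bD_j=\OO(h\tau_j^{-1/2})$.

The sum in \eqref{eq:split} therefore changes by $\sum_jh\OO(h/\tau_j)=\OO(h\log(1/h))$ when $W$ is replaced by $\hat W$. By \eqref{eq:What}, the Brownian terms of the two levels now differ by $\OO(h)$.
\end{proof}

\subsection{A Gaussian Representation and Perfect \MPD}\label{app:rep}

Realize two consecutive levels as in Lemma \ref{lem:levels}. From now on $\xi$ denotes the whole standardized noise vector of a bridge at level $l+1$. For $s\in[0,1]$ put $\ell_s=(1-s)\ell^l+s\ell^{l+1}$ and
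$$
Z(\theta,x)=\int\E[e^{\ell_s}]dy,\qquad r(\theta,x,y,\xi)=\frac{e^{\ell_s}}{Z(\theta,x)\varphi_\theta(x,y)},\qquad f_\theta(x,y)=\varphi_\theta(x,y)\E[r].
$$
Thus $f_\theta$ is a transition density. Integration of $y$ against $\varphi_\theta(x,\cdot)$ preserves $\OO$-bounds, with $K$ replaced by $1+|x|$, and Jensen's inequality controls reciprocals of integrals. The standardized coarse noise is the image of $\xi$ under a matrix with orthonormal rows. Lemmas \ref{lem:size}, \ref{lem:deriv} and \ref{lem:levels} therefore give, uniformly in $s$,
\begin{equation}\label{eq:summary}
\begin{gathered}
r^{\pm1},\quad\partial_\pi^\nu\ell_s,\quad\partial_\pi^\nu\log r,\quad\nabla_\xi\nabla_\theta\ell_s\quad\text{are }\OO(1)\qquad(1\leq|\nu|\leq2),\\
\partial_s\log r,\quad\partial_s\nabla_\theta\ell_s\quad\text{are }\OO(\eps_l).
\end{gathered}
\end{equation}
The same holds with $r/\E[r]$ in place of $r$. Here and below, the locally uniform moment bounds justify differentiation under integrals.

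Let $\omega=(z_k,\xi^k,\tilde z_k,\tilde\xi^k)_k$, for finitely many $k$, have the standard Gaussian law $\NN$. With $\theta=\theta_{k-1}$, define recursively
\begin{equation}\label{eq:rep}
\begin{aligned}
X_k&=e^{A_\theta}X_{k-1}+\bar\beta_\theta+Q_\theta^{1/2}z_k,\qquad U_k=e^{A_\theta}X_{k-1}+\bar\beta_\theta+Q_\theta^{1/2}\tilde z_k,\\
\theta_k&=\theta+\gamma_k\big\{\nabla_\theta\ell_s(\theta,X_{k-1},X_k,\xi^k)-\nabla_\theta\ell_s(\theta,X_{k-1},U_k,\tilde\xi^k)\big\},\\
\rho&=\prod_kr(\theta_{k-1},X_{k-1},X_k,\xi^k)\,r(\theta_{k-1},X_{k-1},U_k,\tilde\xi^k).
\end{aligned}
\end{equation}
Then $\rho\NN$ is a probability. Under it, \eqref{eq:rep} is the second phase of \MPD{} at level $l$ if $s=0$, and at level $l+1$ if $s=1$. For a step of the first phase, set $X_k=x_k$ and replace the first factor $r$ by $r/\E[r]$.

Under $\NN$, the pair $(\xi^k,\tilde\xi^k)$ is independent of $(\theta_{k-1},X_{k-1},X_k,U_k)$. Also, $|X_k|$ and $|U_k|$ are at most $C(1+|X_0|+\sum_{i\leq k}(|z_i|+|\tilde z_i|))$. By conditioning, the bounds \eqref{eq:summary} remain valid at these random arguments for any fixed number of steps, with $K=1+|X_0|$.

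\begin{lem}\label{lem:perfect}
For small $\eta$, perfect \MPD{} is well defined. When all levels use the same $W$, $\ell^l\to\log R$ and $\nabla_\theta\ell^l\to\nabla_\theta\log R$ in $L_2$ for each $\pi$. The finite-dimensional distributions of $(\theta_n^l)_n$ converge to those of perfect \MPD.
\end{lem}
\begin{proof}
On $[0,1-u]$, $u>0$, the coefficients of \eqref{eq:guided} are locally Lipschitz with linear growth. The Euler scheme therefore converges there, uniformly in probability \cite{gyongy}. The sum of $h|L(t_j,D_j)|$ over $\tau_j\leq u$ is $\OO(u^{1/2})$, and by Fatou's lemma so is the corresponding integral. Thus $\ell^l\to\log R$ in probability, and in $L_2$ by the moment bounds.

Let $F=\ell^l-\ell^{l'}$ and let $e$ be a unit vector. By Lemma \ref{lem:deriv}, for $0<u\leq1$,
$$
\|e^\top\nabla_\pi F(\pi)\|_2\leq u^{-1}\big(\|F(\pi+ue)\|_2+\|F(\pi)\|_2\big)+Cue^{K^2}.
$$
So the gradients are Cauchy in $L_2$. The uniform bound on second derivatives identifies their limit as the $L_2$-derivative of $\log R$. By Lemma \ref{lem:size} and uniform integrability, the normalizing constants converge to those of $R$, which are finite and positive.

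Now use \eqref{eq:rep} at each single level, with common $z_k,\tilde z_k$ and common Brownian motions. The uniform derivative bounds let us pass to the limit at random arguments that converge in probability and are independent of the current Brownian motions. By induction on $k$, the variables and the density in \eqref{eq:rep} converge in probability to their perfect versions. The limit density integrates to one, so the densities converge in $L_1$ by Scheff\'e's lemma.
\end{proof}

\subsection{Transport and Mixing}

\begin{lem}\label{lem:transport}
Let $\NN$ be a standard Gaussian law in any finite dimension, and let $q\geq2$.
\begin{itemize}
\item[(i)] There is a linear operator $\TT$ on mean zero functions such that $\|\TT g\|_q\leq2\|g\|_q$ and $\int\nabla\psi^\top\TT g\,d\NN=\int\psi g\,d\NN$ for all $\psi\in C_c^\infty$.
\item[(ii)] Let $(\rho_s\NN)_{s\in[0,1]}$ be a weakly continuous curve of probabilities with $\rho_s>0$. Suppose that $\frac d{ds}\int\psi\rho_s\,d\NN=\int\nabla\psi^\top J_s\,d\NN$ for all $\psi\in C_c^\infty$, and that $J_s/\rho_s$ is bounded in $L_2(\rho_s\NN)$. Then there is a coupling $(\omega_0,\omega_1)$ of $\rho_0\NN$ and $\rho_1\NN$ such that, for every $C^1$ function $F$,
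$$
\|F(1,\omega_1)-F(0,\omega_0)\|_q\leq\int_0^1\|\partial_sF+\nabla_\omega F\,J_s/\rho_s\|_{L_q(\rho_s\NN)}ds .
$$
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $P_t$ be the Ornstein-Uhlenbeck semigroup and put $\TT g=\int_0^\infty\nabla P_tg\,dt$. The identity follows by Gaussian integration by parts. Mehler's formula and the Cauchy-Schwarz inequality give $|\nabla P_tg|\leq(e^{2t}-1)^{-1/2}(P_tg^2)^{1/2}$. The bound follows because $P_t$ contracts $L_{q/2}$ and $\int_0^\infty(e^{2t}-1)^{-1/2}dt<2$.

(ii) The superposition principle \cite[Theorem 8.2.1]{ags} applies to such a solution of the continuity equation. It provides a random absolutely continuous curve with $\omega_s\sim\rho_s\NN$ for every $s$, and with $\dot\omega_s=(J_s/\rho_s)(\omega_s)$ for almost every $s$. Apply the chain rule and Minkowski's inequality.
\end{proof}

Let $f^{(m)}$ and $\varphi^{(m)}$ be the $m$-step densities of $f_\theta$ and $\varphi_\theta$, with $\theta$ held fixed. The next lemma is uniform in $(\theta,s,l)$.

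\begin{lem}\label{lem:mix}
\begin{itemize}
\item[(i)] There are $\alpha_0>0$ and $\varrho\in(0,1)$ such that, for each $\alpha\in(0,\alpha_0]$ and all small enough $\eta$,
$$
\int(f+|\nabla_xf|)(x,y)e^{\alpha|y|^2}dy\leq Ce^{\varrho\alpha|x|^2}.
$$
\item[(ii)] For fixed $k$, $(f^{(k)}/\varphi^{(k)})^{\pm1}$ and $\nabla_{x,y}\log f^{(k)}$ are $\OO(1)$.
\item[(iii)] Given $q\geq2$ and $\delta,\kappa>0$, there is an $m$ with the following property. For all small enough $\eta$ there is a matrix field $w(x,y)$ such that, for each $e\in\R^d$,
\begin{equation}\label{eq:w}
e^\top\nabla_xf^{(m)}+\mathrm{div}_y(f^{(m)}we)=0\ \text{ weakly},\qquad\Big(\int|w|^qf^{(m)}dy\Big)^{1/q}\leq\kappa e^{\delta|x|^2}.
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
(i) By \eqref{eq:summary}, $f+|\nabla_xf|=\varphi\,\OO(1)$. Fix $e^{-2\lambda}<\varrho_0<\varrho<1$. A draw from $\varphi(x,\cdot)$ satisfies $|y|^2\leq\varrho_0|x|^2+C(1+|z|^2)$, with $z$ standard Gaussian. Take $\alpha_0$ small, and then take the $\delta$ in the definition of $\OO$ small relative to $\alpha$.

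(ii) The ratio $f^{(k)}/\varphi^{(k)}$ is the expectation of a product of $k$ ratios $f/\varphi$, under the Gaussian chain conditioned on its end points. That chain has conditional means at most $CK$ and bounded covariances. This bounds the ratio, and Jensen's inequality bounds its reciprocal. For the gradients, insert $\nabla_x\log f$ at the first step or $\nabla_y\log f$ at the last.

(iii) Fix a small $\alpha$, depending on $(q,\delta)$, and put $V(x)=e^{\alpha|x|^2}$. Let $\varphi^\infty$ be the invariant Gaussian density of $\varphi$. Since $|e^{kA}|\leq e^{-\lambda k}$, we can fix $k$ such that
$$
\big|\log\{\varphi^{(k)}(x,y)/\varphi^\infty(y)\}\big|\leq C+\tfrac\alpha2(|x|^2+|y|^2).
$$
By (ii), the following holds for $m=k$:
\begin{equation}\label{eq:twosided}
\{f^{(m)}(x,y)/\varphi^\infty(y)\}^{\pm1}\leq CV(x)V(y).
\end{equation}
By (i) and Jensen's inequality, $\int f^{(n)}(x,y)V(y)dy\leq CV(x)$ uniformly in $n$. Composing with $f^{(m-k)}$ extends \eqref{eq:twosided} to all $m>k$, with $C$ independent of $m$. For the reciprocal one uses Jensen's inequality again.

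We use Harris' theorem in the form proved in \cite{hm}. Suppose that a kernel $\mathsf{P}$ satisfies $\mathsf{P}V\leq V/2+C$ and dominates a fixed non-zero measure on $\{V\leq5C\}$. Then $\int Vd|\nu\mathsf{P}^n|\leq C'e^{-cn}\int Vd|\nu|$ for every signed measure $\nu$ of total mass zero, with $c,C'$ depending only on $C$ and on the mass of that fixed measure. For $f$, the first condition follows from (i) and the second from (ii) with $k=1$. Take $\nu(dy)=e^\top\nabla_xf(x,y)dy$ with $|e|=1$, and use \eqref{eq:twosided} for the last $k$ steps. This gives
$$
|g_e(y)|\leq Ce^{-cm}V(x)V(y),\qquad g_e:=e^\top\nabla_xf^{(m)}(x,\cdot)/\varphi^\infty .
$$

The function $g_e$ has mean zero under $\varphi^\infty$. After an affine change of variables, Lemma \ref{lem:transport}(i) gives a field $j_e$, linear in $e$, with $\mathrm{div}(\varphi^\infty j_e)=-g_e\varphi^\infty$. For small $\alpha$ it satisfies $\|j_e\|_{L_{2q}(\varphi^\infty)}\leq Ce^{-cm}V(x)$. Put $we=j_e\varphi^\infty/f^{(m)}$. By the Cauchy-Schwarz inequality and \eqref{eq:twosided},
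$$
\int|we|^qf^{(m)}dy=\int|j_e|^q(\varphi^\infty/f^{(m)})^{q-1}\varphi^\infty dy\leq\{Ce^{-cm}V(x)^2\}^q .
$$
We may assume $2\alpha\leq\delta$. The constants do not depend on $m$, so it remains to take $m$ large.
\end{proof}

\subsection{Coupling a Block of Iterations}\label{app:block}

A single iteration need not bring two states closer together. We therefore couple $m$ iterations at once, so that the final states contract while every intermediate update remains Lipschitz.

\begin{lem}\label{lem:block}
Given $q\geq2$ and $\delta,\kappa>0$, there are $m$ and $C$ such that the following holds for small $\eta$. Consider $m$ consecutive steps of the second phase, with largest step-size $\Gamma$. Let $(\theta_i,X_i)_{i\leq m}$ be the level $l$ chain started at $(\theta,x)$, and $(\theta_i',X_i')_{i\leq m}$ the level $l+1$ chain started at $(\theta',x')$. Put
$$
\se=|\theta'-\theta|+\eps_l,\qquad\sd=|x'-x|,\qquad\Omega=e^{\delta(|x|^2+|x'|^2)}.
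$$
There is a coupling of the two chains for which
\begin{align}
\Big\|\max_{i\leq m}|(\theta_i'-\theta_i)-(\theta'-\theta)|\Big\|_q&\leq C\Gamma\Omega(\se+\sd),\label{eq:block1}\\
\|X_m'-X_m\|_q&\leq\Omega\big\{(\kappa+C\Gamma^{1/q})\sd+C\se\big\}.\label{eq:block2}
\end{align}
\end{lem}
\begin{proof}
Take $m$ and $w$ from Lemma \ref{lem:mix}(iii), applied with $(32q,\delta/3,\kappa)$. Constants may now depend on $m$ and $\sup_k\gamma_k$. Put $e=x'-x$, and use \eqref{eq:rep} for $m$ steps from $\theta_0=\theta+s(\theta'-\theta)$ and $X_0=x+se$. Unless otherwise indicated, norms and $\OO$-bounds refer to $\NN$, with $K=1+|x|+|x'|$.

\emph{Step 1: comparison with a frozen parameter.} A superscript $0$ denotes the same construction with all step-sizes equal to zero. Write $d/ds=\partial'+\partial''$, where $\partial''$ acts through $X_0$, and $\partial'$ acts through $\theta_0$ and $\ell_s$. Induction on $i\leq m$, using \eqref{eq:summary} and the chain rule, gives
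\begin{equation}\label{eq:frozen}
\begin{gathered}
\theta_i-\theta_0,\quad\nabla_\omega\theta_i,\quad X_i-X_i^0,\quad\nabla_\omega(X_i-X_i^0)\quad\text{are }\OO(\Gamma),\\
\partial''\theta_i,\quad\partial''(X_i-X_i^0)\quad\text{are }\OO(\Gamma\sd),\qquad\partial'(\theta_i-\theta_0)=\OO(\Gamma\se),\qquad\partial'X_i=\OO(\se).
\end{gathered}
\end{equation}
The bounds for $X_i$ also hold for $U_i$. Apply the mean value theorem to $\log r$ and $\nabla_\pi\log r$, between the actual and the frozen arguments. These segments are independent of the noise of the bridge concerned, so \eqref{eq:summary} applies along them. We obtain
\begin{equation}\label{eq:dens}
\rho^{\pm1},(\rho^0)^{\pm1}=\OO(1),\qquad\rho-\rho^0=\OO(\Gamma),\qquad g:=\frac{d\rho}{ds}-\partial''\rho^0=\OO(\se+\Gamma\sd).
\end{equation}
The function $g$ has mean zero, because $\rho$ and $\rho^0$ are probability densities.

\emph{Step 2: a flux for the frozen chain.} We have $X_m^0=e^{mA}X_0+\sB\omega+\text{const}$, where $A=A_{\theta_0}$. The matrix $\sB$ acts only on $z_1,\dots,z_m$, and $\sB\sB^\top\geq cI$. Put $\sB^+=\sB^\top(\sB\sB^\top)^{-1}$, abbreviate $w=w(X_0,X_m^0)$, and define
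$$
J^a=\rho^0\sB^+(w-e^{mA})e,\qquad g^a=\omega^\top J^a-\mathrm{div}_\omega J^a .
$$
Then $\int\nabla\psi^\top J^ad\NN=\int\psi g^ad\NN$ for test functions $\psi$. The weak divergence is a function. Indeed, \eqref{eq:w} gives
$$
\mathrm{div}_\omega J^a=(\nabla_\omega\rho^0)^\top\sB^+(w-e^{mA})e-\rho^0\big\{e^\top\nabla_x\log f^{(m)}+(we)^\top\nabla_y\log f^{(m)}\big\}.
$$
Only the $md$ coordinates $z_1,\dots,z_m$ of $J^a$ are non-zero. By \eqref{eq:summary} and Lemma \ref{lem:mix}(ii), $|J^a|+|g^a|\leq(1+|w|)\OO(\sd)$.

Under $\rho^0\NN$, the variable $X_m^0$ has density $f^{(m)}(X_0,\cdot)$. For $\psi\in C_c^\infty(\R^d)$, apply $\partial''$ to the identity $\int\psi(X_m^0)\rho^0d\NN=\int\psi f^{(m)}dy$. Using \eqref{eq:w}, we find
$$
\int\psi(X_m^0)\,\partial''\rho^0\,d\NN=\int\nabla\psi(X_m^0)^\top(w-e^{mA})e\,\rho^0d\NN=\int\psi(X_m^0)\,g^a\,d\NN .
$$
So $\partial''\rho^0-g^a$ has conditional mean zero given $\sB\omega$. Apply $\TT$ to it in the coordinates of $\ker\sB$, holding the others fixed, and call the result $J^b$. Then $\sB J^b=0$, and $J^a+J^b$ is a flux for $\partial''\rho^0$. Consequently
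$$
J=J^a+J^b+\TT g
$$
satisfies the continuity equation of Lemma \ref{lem:transport}(ii) for $\rho$.

By \eqref{eq:w}, \eqref{eq:dens} and H\"older's inequality, $\|w\|_{16q}\leq C\Omega^{1/2}$. Since $\partial''\rho^0=\OO(\sd)$, it follows that
\begin{equation}\label{eq:vel}
\|J^a\|_{8q}+\|J^b\|_{8q}\leq C\sd\,\Omega^{2/3},\qquad\|J/\rho\|_{4q}\leq C(\se+\sd)\Omega^{3/4}.
\end{equation}

\emph{Step 3: the displacements.} We use the coupling of Lemma \ref{lem:transport}(ii), together with the inequality $\|F\|_{L_q(\rho\NN)}\leq\|F\|_{2q}\|\rho\|_2^{1/q}$. For $F=\theta_i-\theta_0$, \eqref{eq:frozen} shows that the integrand in that lemma is at most $\OO(\Gamma)(\se+\sd+|J/\rho|)$. With \eqref{eq:vel}, this proves \eqref{eq:block1}.

For $F=X_m$, note that $\partial''X_m^0=e^{mA}e$ and $\sB J=\rho^0(w-e^{mA})e+\sB\TT g$. By \eqref{eq:frozen} and \eqref{eq:dens},
$$
\Big|\frac{dX_m}{ds}+\nabla_\omega X_m\frac J\rho-we\Big|\leq\OO(\se+\Gamma\sd)+\OO(\Gamma)\big(\sd|w|+|J/\rho|\big).
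$$
The right side has $L_q(\rho\NN)$-norm at most $C\Omega(\se+\Gamma\sd)$. Finally,
$$
\int|w|^q\rho\,d\NN\leq\int|w|^q\rho^0d\NN+\int|w|^q|\rho-\rho^0|\,d\NN\leq(\kappa^q+C\Gamma)\Omega^q .
$$
This proves \eqref{eq:block2}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}\label{app:main}

\begin{proof}
\emph{Step 1: moments.} The algorithms are well defined by Lemmas \ref{lem:size} and \ref{lem:perfect}. In the second phase, $X_k$ has conditional density $f_{\theta_{k-1}}(X_{k-1},\cdot)$. By Lemma \ref{lem:mix}(i) and Jensen's inequality, the state $X_n$ reached after $n\geq1$ such steps from $x$ satisfies
\begin{equation}\label{eq:lyap}
\E[e^{\alpha_0|X_n|^2}]\leq C_0e^{\varrho\alpha_0|x|^2},
\end{equation}
where $C_0\geq1$ does not depend on $n$, $l$ or the initial parameter. Together with \eqref{eq:summary}, this gives $\sup_{k,l}\|\mathsf{S}_k^l\|_p<\infty$. By Burkholder's inequality, $\theta_n^l$ converges almost surely and in $L_p$, and
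\begin{equation}\label{eq:tail}
\|\theta_\infty^l-\theta_n^l\|_p\leq C\Big(\sum_{k>n}\gamma_k^2\Big)^{1/2},\qquad n\geq T.
\end{equation}

We now couple levels $l$ and $l+1$, one step at a time in the first phase and one block at a time in the second. Each coupling is selected as a function of the current states. The couplings that satisfy the required moment bounds form a set with Borel graph, so the Jankov-von Neumann theorem provides a universally measurable selection.

\emph{Step 2: the first phase.} Use \eqref{eq:rep} for one step, starting from $\theta+s(\theta'-\theta)$, and put $\se=|\theta'-\theta|+\eps_l$. By \eqref{eq:summary}, $d\rho/ds$ and the $s$-derivative of the new parameter are $\OO(\se)$. The $\omega$-gradient of the new parameter is $\OO(1)$. Lemma \ref{lem:transport}, with $J=\TT(d\rho/ds)$, couples the new parameters at $L_p$-distance at most $C\se$. After $T$ steps, $\|\theta_T^{l+1}-\theta_T^l\|_p\leq C\eps_l$.

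\emph{Step 3: one block of the second phase.} Put $\VV=\exp\{\alpha_0(|x|^2+|x'|^2)/4\}$ and $\nu=(1+\varrho)/2$. Apply Lemma \ref{lem:block} with $q=2p$. Choose $\delta$ so that $\Omega^p=\VV^{\nu-\varrho}$, and $\kappa$ so that $C_0(4\kappa)^p\leq1/4$. These choices precede that of $m$, which is legitimate because $C_0$ does not depend on $m$.

A subscript $+$ denotes a value at the end of the block, and expectations in this step are conditional on its start. Define
$$
Y=(\se^p+\sd^p)\VV .
$$
Each marginal parameter is a martingale, so the increment of $\theta'-\theta$ over the block has mean zero. By \eqref{eq:power} and \eqref{eq:block1},
\begin{equation}\label{eq:rec1}
\cE[\se_+^p]\leq\se^p+C\Gamma^2Y .
\end{equation}
By \eqref{eq:lyap} and the Cauchy-Schwarz inequality, $\|\VV_+\|_2\leq C_0\VV^\varrho$. Combining this with \eqref{eq:block1} and \eqref{eq:block2}, again by Cauchy-Schwarz, gives
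$$
\cE[Y_+]\leq\VV^\nu\Big\{\big(C_02^p(\kappa+C\Gamma^{1/(2p)})^p+C\Gamma^p\big)\sd^p+C\se^p\Big\}.
$$
In particular, $\cE[Y_+]\leq CY$ for every block. Since $\nu<1$, we have $C\VV^\nu\leq\VV/2+C'$. Hence, when $\Gamma$ is below a threshold that does not depend on $l$,
\begin{equation}\label{eq:rec2}
\cE[Y_+]\leq\tfrac12Y+C'\se^p .
\end{equation}

\emph{Step 4: all blocks.} Let $u_i$ and $y_i$ be the expectations of $\se^p$ and $Y$ at time $T+im$. Let $\Gamma_i$ be the largest step-size in the following block, so that $\sum_i\Gamma_i^2<\infty$. Then \eqref{eq:rec2} holds for all $i\geq i_0$, with $i_0$ independent of $l$. By Step 2 and the bound $y_{i+1}\leq Cy_i$, we have $u_i\leq y_i\leq C\eps_l^p$ for $i\leq i_0$.

For $i\geq i_0$ put $u_i^*=y_{i_0}+\max_{k\leq i}u_k$. By \eqref{eq:rec2}, $y_i\leq Cu_i^*$. Then \eqref{eq:rec1} gives $u_{i+1}^*\leq(1+C\Gamma_i^2)u_i^*$. Therefore $\sup_iy_i\leq C\eps_l^p$.

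The differences $\theta^{l+1}_{T+im}-\theta^l_{T+im}$ form a martingale in $i$, so Doob's inequality controls their supremum. By \eqref{eq:block1}, the $p$-th moments of the largest changes within blocks sum to at most $C\sum_i\Gamma_i^py_i\leq C\eps_l^p$. Together with Step 2, this proves
\begin{equation}\label{eq:twolevel}
\Big\|\sup_n|\theta_n^{l+1}-\theta_n^l|\Big\|_p\leq C\eps_l .
\end{equation}

\emph{Step 5: all levels.} Glue the couplings \eqref{eq:twolevel} along their common marginals. Since $\sum_{k\geq l}\eps_k\leq C\eps_l$, the sequences converge uniformly in $n$, almost surely and in $L_p$, and the limit satisfies \eqref{eq:main}. By Lemma \ref{lem:perfect} the limit has the law of perfect \MPD. It converges as $n\to\infty$, being a uniform limit of convergent sequences. Finally, \eqref{eq:trunc} follows from \eqref{eq:main} and \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:lower}}\label{app:lower}

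\begin{proof}[Proof of (i)]
At $\theta=0$ we have $L\equiv0$. The bridge noises in the first iteration therefore have Wiener law, and $U_1$ is centred Gaussian with variance $(1-e^{-2})/2$. For a bridge from $0$ to $y$,
$$
\partial_\theta\ell^l=-\sum_{j\leq N-1}hH(t_j)D_j\sin(v(t_j)+D_j),\qquad D_{j+1}=(1-h\coth\tau_j)D_j+\xi_j+hc_j .
$$
In this part of the proof, constants in $\mathcal{O}(\cdot)$ may grow polynomially in $y$.

Let $m_j$ and $V_j$ be the mean and variance of the Gaussian variable $D_j$. Their continuous-time counterparts are
$$
m(t)=\frac{D_0\sinh\tau}{\sinh1},\qquad V(t)=\frac{\sinh t\,\sinh\tau}{\sinh1}.
$$
These are smooth on $[0,1]$, and solve $m'=-m\coth\tau$ and $V'=1-2V\coth\tau$. Also $V(t)\coth^2\tau=1/\tau+\mathcal{O}(1)$. The errors $\tilde m_j=m_j-m(t_j)$ and $\tilde V_j=V_j-V(t_j)$ therefore start at zero and satisfy
$$
\tilde m_{j+1}=(1-h\coth\tau_j)\tilde m_j+\mathcal{O}(h^2),\qquad\tilde V_{j+1}=(1-h\coth\tau_j)^2\tilde V_j+\frac{h^2}{\tau_j}+\mathcal{O}(h^2).
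$$
We have $\prod_{i<k<j}(1-h\coth\tau_k)=(\tau_j/\tau_{i+1})(1+\mathcal{O}(\tau_i))$. It follows that $\tilde m_j=\mathcal{O}(h\tau_j^{1/2})$ and
$$
\tilde V_j=\tau_j^2\sum_{i<j}\frac{h^2(1+\mathcal{O}(\tau_i))}{\tau_i\tau_{i+1}^2}=\frac h2+\mathcal{O}\Big(h\tau_j+\frac{h^2}{\tau_j}\Big).
$$

For Gaussian $D$ with mean $m$ and variance $V$,
$$
\Psi(t,m,V):=\E[D\sin(v(t)+D)]=e^{-V/2}\{m\sin(v(t)+m)+V\cos(v(t)+m)\}.
$$
When $m$ and $V$ are $\mathcal{O}(\tau)$, we have $\partial_m\Psi=\mathcal{O}(1)$ and $\partial_V\Psi=\cos y+\mathcal{O}(\tau)$. Thus
$$
\Psi(t_j,m_j,V_j)-\Psi(t_j,m(t_j),V(t_j))=\frac h2\cos y+\mathcal{O}\Big(h\tau_j^{1/2}+\frac{h^2}{\tau_j}\Big).
$$
The function $H(t)\Psi(t,m(t),V(t))$ is smooth on $[0,1]$, so its Riemann sum has error $\mathcal{O}(h)$. Since $H=1/\tau+\mathcal{O}(1)$, we conclude that
$$
\E[\partial_\theta\ell^l]-\E[\partial_\theta\log R]=-\tfrac12h\log(1/h)\cos y+\mathcal{O}(h).
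$$
Apply this at $y=0$ and at $y=U_1$, and subtract. We have $\E[\cos U_1]=e^{-(1-e^{-2})/4}$, and the second phase preserves means. This proves \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of (ii)]
In Example 2,
$$
L=\coth(\tau)D^{(1)}-\sin(\theta^{(2)})\,g(X^{\circ(2)})\,(\coth\tau-1)D^{(2)}.
$$
At $\theta=0$ the coordinates decouple, and $\Lambda^l$ involves only the first. The second coordinates of the noises and of $U_1$ therefore have the same laws as in Example 1. Below, $X_j$, $D_j$, $\xi_j$, $y$ and $U$ denote second coordinates, with $X_0=0$ and $X_N=y$.

\emph{Step 1: the score at $\theta=0$.} The derivative in $\theta^{(1)}$ comes only from $\tilde f$. It equals $c_1y$, where $c_1=2/(1+e^{-1})$.

Let $Y_j$ be the $\theta^{(2)}$-derivative of the first coordinate of the scheme. Then $Y_0=0$ and $Y_{j+1}=(1-h\coth\tau_j)Y_j+g(X_j)\xi_j$. Summing this recursion, and using $h\coth h=1+\mathcal{O}(h^2)$, we get
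\begin{align*}
\partial_{\theta^{(2)}}\ell^l&=\sum_{j\leq N-2}g(X_j)\xi_j-\sum_{j\leq N-1}hg(X_j)(\coth\tau_j-1)D_j+\OO(h)\\
&=\sum_{j\leq N-1}g(X_j)(X_{j+1}-X_j+hX_j)+\OO(h).
\end{align*}
The second line uses the Euler recursion for $j\leq N-2$, and $y-X_{N-1}=-D_{N-1}+\OO(h)$ for the last term.

Let $\bar g(u)=\int_0^ug$ and $k(u)=ug(u)-g'(u)/2$, so that $k=0$ on $[-1,1]$. For $j\leq N-2$, the increment $X_{j+1}-X_j$ is $\xi_j$ plus an adapted term $\OO(h\tau_j^{-1/2})$. The last increment is $\OO(h^{1/2})$. Expand $\bar g(X_{j+1})-\bar g(X_j)$ to third order, and bound the remainder terms that are odd in $\xi_j$ as martingale sums. This gives
\begin{equation}\label{eq:ex2}
\partial_{\theta^{(2)}}\ell^l=\bar g(y)+\sum_{j\leq N-1}hk(X_j)-\frac12\sum_{j\leq N-2}g'(X_j)(\xi_j^2-h)+\OO(h\log(1/h)).
\end{equation}

\emph{Step 2: the curve.} Define the Lipschitz function $\psi(z)=z^{(2)}+\bar g(-z^{(1)}/c_1)$. Realize $\mathsf{S}_1^l$ and its perfect version $\mathsf{S}_1$ with the same $U$ and the same Brownian motions. Then $\mathsf{S}_1^l\to\mathsf{S}_1$ in probability, by Lemma \ref{lem:perfect}.

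Let $X_t$ and $X_t'$ be the continuous Gaussian bridges from $0$ to $0$ and from $0$ to $U$. The event $\mathcal{E}$ that both stay in $(-1,1)$ has positive probability. Summing \eqref{eq:patherr} over levels, for Example 1, gives $X_j-X_{t_j}=\OO(h\tau_j^{-1/2})$, and likewise for $X'$. So on $\mathcal{E}$ the sums involving $k$ are $\OO(h)$. By \eqref{eq:ex2}, on $\mathcal{E}$ we have $\psi(\mathsf{S}_1^l)=h^{1/2}M_l+\OO(h\log(1/h))$, where
$$
M_l=\frac1{2\sqrt h}\sum_{j\leq N-2}\big\{g'(X_j')((\xi_j')^2-h)-g'(X_j)(\xi_j^2-h)\big\}.
$$
In particular, $\psi(\mathsf{S}_1)=0$ almost surely on $\mathcal{E}$.

The summands of $M_l$ are martingale differences that are conditionally uncorrelated with the Brownian increments. Their fourth moments sum to $\mathcal{O}(h)$. Their accumulated conditional variances converge in probability to $\frac12\int_0^\cdot\{g'(X_t)^2+g'(X_t')^2\}dt$. Under these conditions, the stable martingale central limit theorem \cite[Theorem 2.2.15]{jp} shows that $M_l$ converges stably to a conditionally centred Gaussian variable $M$. Its conditional variance is the value of this integral at time $1$, which is almost surely positive. Hence $c_2:=\PP(\mathcal{E},|M|>1)>0$.

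On $\{\psi(\mathsf{S}_1)\neq0\}$, the probability that $|\psi(\mathsf{S}_1^l)|\leq h^{1/2}$ tends to zero. Therefore
$$
\limsup_{l\to\infty}\PP\big(|\psi(\mathsf{S}_1^l)|\leq h^{1/2}\big)\leq\PP\big(\psi(\mathsf{S}_1)=0\big)-c_2 .
$$
This inequality involves only the marginal laws. So for large $l$ and any coupling, $|\psi(\mathsf{S}_1^l)-\psi(\mathsf{S}_1)|>h^{1/2}$ with probability at least $c_2/2$. As $\psi$ is Lipschitz and $\theta_1^l-\theta_1=\gamma_1(\mathsf{S}_1^l-\mathsf{S}_1)$, the result follows.
\end{proof}

\end{document}
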